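# Minimax Limits of Neural Risk Limiting Dispatch in Lossless AC Power Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Neural risk limiting dispatch (RLD) learns a day-ahead dispatch rule from $M$ samples. Its generalization guarantee was derived for DC power flow and extended to AC power flow under a tight convex relaxation. This paper determines how far any learning algorithm can improve such a guarantee in lossless AC networks with unit voltage magnitudes. Consider $N$ buses, angle limits of at most $\gamma\le1$ rad, line capacity of at most $\bar f$ per bus, and a neural network (NN) class with output range $\Lambda$. For large $N$, fixed depth, and sufficiently many inputs and neurons, the minimax excess cost per bus over all such networks and data distributions is, up to logarithmic factors,

$$\frac{\Lambda}{\sqrt M}+\min\Big\{\bar f\gamma^2,\ \Lambda,\ \Lambda\sqrt{N/M}\Big\}.$$

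Under DC power flow, only the first term is present. Thus, in the worst case, no algorithm gets substantially below the DC linearization error until the sample size is nearly linear in $N$. If line capacities are unrestricted, empirical risk minimization is minimax optimal for every architecture, up to a factor that depends only on the depth.

**Index Terms**—Risk limiting dispatch, AC power flow, deep learning, minimax lower bound, sample complexity.

## I. Introduction

Risk limiting dispatch (RLD) balances the cost of day-ahead generation against the cost of real-time shortfalls [1], [2]. Building on [3], Chen and Qin [4] train a norm-constrained neural network (NN) to map day-ahead information directly to a dispatch decision. For DC power flow, they give an excess cost bound of order $M^{-1/2}$ with $M$ samples. Their Appendix C argues that the bound carries over to AC power flow when the second stage has a tight convex relaxation.

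The exponent of $M$ cannot be improved, even for a single bus. The dependence on the number of buses $N$ is less clear. The proof technique of [4] yields an excess cost per bus of order $\sqrt{N/M}$. This factor matters, since the largest test case in [4] has 1,354 buses and 4,000 training samples.

The DC loss is convex in the dispatch, so online learning avoids the factor $\sqrt N$. At small angles, AC power flow is very close to DC power flow. One might therefore hope that a better algorithm also learns AC dispatch at a rate independent of the network size. We show that no such algorithm exists, and that replacing $\theta$ by $\sin\theta$ in the line flows is enough to rule it out.

### A. Contributions and paper organization

All lower bounds concern lossless networks with unit voltage magnitudes and worst-case data distributions. They apply to algorithms that know the network, have unlimited computing power, and may output any decision rule.

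1. We determine the minimax excess cost jointly in the sample size, network size, and angle limit, up to logarithmic factors, for sufficiently wide NNs of fixed depth (Theorem 1). It is attained by the better of two methods: online learning on the DC model, and empirical risk minimization (ERM) on the AC model.
2. We show that nearly $N$ samples can be necessary even when convex relaxations are exact at the optimal rule (Corollary 2).
3. For large line capacities, we prove the rate $\sqrt{N/M}$ with no logarithmic loss and for every architecture. Networks of bounded treewidth attain it up to an arbitrarily small power of $N$ (Theorem 2).

Section II formulates the problem, and Section III derives the minimax rate. Section IV examines special cases, and Section V concludes. Proofs are in the appendices.

### B. Other related literature

*1) Lower bounds in stochastic optimization:* Feldman [5] used codes to show that ERM with a convex loss can need a sample size linear in the dimension. Burla and Livni [6] obtained such a failure with a unique minimizer. Schliserman and Koren [7] proved a $\widetilde\Omega(\sqrt{N/M})$ bound for an ERM over linear predictors with $N$ outputs. We borrow two ideas from [5] and [7]: storing a table as a codeword, and storing one table per input. These results concern ERM, and stochastic gradient descent escapes them. Algorithm-independent bounds for integer variables are studied in [8].

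An arbitrary nonconvex Lipschitz loss can easily be made hard for all algorithms, because its values at exponentially many points can be chosen freely. Here the loss must come from a sparse power network with only $O(N)$ parameters.

*2) Hardness of AC power flow:* Bienstock and Verma [9] proved strong NP-hardness for the lossless model. They create two operating modes by comparing paths of different lengths, and our construction uses this idea. Their result is computational and uses particular large angles. Our statistical result needs a construction that works at every angle limit and tolerates power mismatches at all buses.

*3) Proofs of proximity:* Probabilistically checkable proofs (PCPs) of proximity turn a circuit into local constraints, many of which fail on any input far from the accepted set. We use the nearly linear-size construction of Ben-Sasson and Sudan [10] and Dinur [11] to keep line capacities bounded.

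## II. Problem Formulation

### A. Network risk limiting dispatch with AC power flow

We use the lossless model of [9] on a connected network with $N$ buses. Line $e=\{i,j\}$ carries $b_e\sin(\theta_i-\theta_j)$ from $i$ to $j$, where $b_e>0$ and $|\theta_i-\theta_j|\le\gamma_e$. Its capacity is $b_e\sin\gamma_e$. Let $\mathbf P(\boldsymbol\theta)$ be the vector of net outflows, and let $\kappa_n$ be the total capacity of the lines at bus $n$. Then

$$\mathbf 1^\top\mathbf P=0,\qquad |P_n|\le\kappa_n. \tag{1}$$

For a day-ahead dispatch $\mathbf u\in\mathbb R^N$ and net demand $\mathbf d$, the RLD loss is

$$\ell(\mathbf u,\mathbf d)=\boldsymbol\alpha^\top\mathbf u+\min_{\boldsymbol\theta}\boldsymbol\beta^\top(\mathbf g)_+,\qquad \mathbf g=\mathbf d-\mathbf u+\mathbf P(\boldsymbol\theta), \tag{2}$$

where the minimum is over feasible angles. We write $(t)_\pm=\max\{\pm t,0\}$. The *DC model* uses the flows $b_e(\theta_i-\theta_j)$ with the same angle limits.

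Fix $\gamma\in(0,1]$ and $\bar f>0$. A network is *admissible* if $\gamma_e\le\gamma$, $\kappa_n\le\bar f$, and $0\le\alpha_n\le\beta_n\le4$ for all lines and buses. The number 4 only fixes the monetary unit.

For fixed angles, the cost in (2) has slope in $[\alpha_n-\beta_n,\alpha_n]$ with respect to $u_n$. Hence

$$|\ell(\mathbf u,\mathbf d)-\ell(\mathbf u',\mathbf d)|\le\sum_n\max\{\alpha_n,\beta_n-\alpha_n\}\,|u_n-u_n'|. \tag{3}$$

### B. Data-driven dispatch and minimax excess cost

As in [4], the class $\mathcal H$ consists of the ReLU networks

$$\mathbf h(\mathbf x)=\mathbf W^K\phi(\cdots\mathbf W^2\phi(\mathbf W^1\mathbf x)),\qquad\mathbf x\in\mathbb R^p,$$

in which every weight row has Euclidean norm at most $W$. Each hidden layer has $J$ neurons. The $M$ samples are i.i.d. from a distribution $\mathcal Z$ with $\mathbb E\|\mathbf x\|_2^2\le X^2$ and $\mathbb E\|\mathbf d\|_1<\infty$. The *output range* is

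$$\Lambda=XW^KJ^{(K-1)/2},$$

and every output satisfies $|h_n(\mathbf x)|\le\Lambda\|\mathbf x\|_2/X$.

Let $L(\mathbf h)=\mathbb E\,\ell(\mathbf h(\mathbf x),\mathbf d)$, let $\mathbf h^\star$ minimize $L$ over $\mathcal H$, and put $\Delta L(\mathbf h)=L(\mathbf h)-L(\mathbf h^\star)$. A *learner* is any possibly randomized map from training sets to measurable rules $\widehat{\mathbf h}$, not necessarily in $\mathcal H$. The minimax excess cost of a network is

$$\mathcal E(M)=\inf_{\text{learner}}\ \sup_{\mathcal Z}\ \mathbb E\,\Delta L(\widehat{\mathbf h}).$$

Its supremum over admissible networks is denoted by $\mathcal E^\star(M)$. The symbols $c$ and $C$ denote positive absolute constants that may change between occurrences. Subscripts indicate any dependence on parameters.

## III. Minimax Limits of Neural Risk Limiting Dispatch

### A. Achievable rates

The upper bounds follow from standard tools.

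**Proposition 1 (Upper bounds).** *The following hold for every admissible network.*

*(a) ERM over $\mathcal H$ with the loss (2) satisfies*

$$\mathbb E\,\Delta L\le N\Lambda\min\big\{8,\ 6\cdot2^K\sqrt{N/M}\big\}.$$

*(b) If $\ell(\cdot,\mathbf d)$ is convex for every $\mathbf d$, some learner satisfies $\mathbb E\,\Delta L\le2^{K+1}N\Lambda/\sqrt M$. The same is true for the DC loss.*

*(c) Some learner that uses only the DC model satisfies, in AC cost,*

$$\mathbb E\,\Delta L\le2^{K+1}N\Lambda/\sqrt M+2N\bar f\gamma^2.$$

*Proof:* See Appendix A.

**Remark 1 (Relation to the guarantee in [4]).** Part (a) follows the uniform convergence argument of [4], but by (3) it needs no convex relaxation. We rederive the constants because the bound printed in [4] omits the sum over outputs that arises in its proof, as well as the width factor in $\Lambda$. The learners in (b) and (c) need not be efficient or return a member of $\mathcal H$.

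### B. Storing a table in a power network

In our hard instances, a good dispatch encodes an unknown table $\boldsymbol\sigma\in\{0,1\}^T$. A demand vector asks whether $\sigma_i=b$, and the real-time cost is lower if the dispatch can confirm this. No dispatch can confirm both answers, and each sample concerns at most one entry. We first describe this mechanism combinatorially.

**Definition 1.** A *lookup system* with parameters $(T,\chi,D)$, where $\chi\ge1$, consists of:

- a 0/1 matrix $\mathbf A$ with a connected row–column incidence graph and at most $D$ ones in each row and column;
- disjoint sets of columns $\mathcal U$ (storage variables) and $\mathcal F$ (flags);
- binary vectors $\mathbf t^{i,b}$, for $i\in[T]$ and $b\in\{0,1\}$;
- words $\mathbf c(\boldsymbol\sigma)\in\{0,1\}^{\mathcal U}$, for $\boldsymbol\sigma\in\{0,1\}^T$.

It must have two properties.

**L1:** For all $\boldsymbol\sigma,i,b$, some binary $\mathbf y$ satisfies $\mathbf{Ay}=\mathbf t^{i,b}$ and $\mathbf y_{\mathcal U}=\mathbf c(\boldsymbol\sigma)$, with all flags equal to 1 if $\sigma_i=b$ and to 0 otherwise.

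**L2:** For all $i$ and all binary $\mathbf y^0,\mathbf y^1$,

$$\|\mathbf y^0_{\mathcal F}\|_1+\|\mathbf y^1_{\mathcal F}\|_1-|\mathcal F|\le D\Big(\chi\sum_{b=0}^1\|\mathbf{Ay}^b-\mathbf t^{i,b}\|_1+\|\mathbf y^0_{\mathcal U}-\mathbf y^1_{\mathcal U}\|_1\Big).$$

The parameter $\chi$ measures how heavily a violated equation must be penalized. It will determine the line capacity required.

**Proposition 2 (Lookup systems).** *For all sufficiently large $m$, there are lookup systems with at most $Cm$ columns and $D\le C$ of each of the following kinds:*

*(a) $T\ge m/\log^Cm$, $|\mathcal F|\ge m$, and $\chi=1$;*

*(b) $T\ge cm$, $|\mathcal F|\ge m$, and $\chi=m$;*

*(c) $T=|\mathcal F|\ge cm^{1-\eta}$ and $\chi=m$, with an incidence graph of treewidth at most $C$.*

*In (c), $\eta\in(0,1)$ is arbitrary, and the constants and the threshold on $m$ depend on $\eta$.*

*Proof:* See Appendix B.

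We say that $\mathcal H$ *interpolates $R$ inputs at amplitude $s$* if there are $R$ inputs of norm at most $X$ on which $\mathcal H$ realizes every assignment of outputs in $[-s,s]^N$.

**Proposition 3 (Realization by a power network).** *Take a lookup system with at most $N/(10+D)$ columns, and suppose that $\mathcal H$ interpolates $R$ inputs at amplitude $s>0$. Then some admissible $N$-bus network of maximum degree at most $2D+4$ satisfies, for all $M\ge1$,*

$$\mathcal E(M)\ge c_D\,|\mathcal F|\,\min\Big\{s,\frac{\bar f\gamma^2}{\chi}\Big\}\min\Big\{1,\sqrt{\frac{RT}{M}}\Big\}. \tag{4}$$

*In this network, $\gamma_e=\gamma$, $\alpha_n=2$, and $\beta_n\in\{3,4\}$. Under the hard distributions, $|d_n|\le\bar f$, and $\mathcal H$ contains a rule that is optimal among all rules.*

*Proof:* See Appendix C.

### C. Minimax rate

Define

$$\zeta=\min\{\bar f\gamma^2,\Lambda\},\qquad\rho=\Lambda/\zeta,\qquad\lambda=\log_2(2\rho^2).$$

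Call the architecture *wide* if $K=1$ and $p\ge\rho^2$, or if $K\ge2$, $p\ge\lambda$, and $J\ge\rho^2\lambda$. This condition involves neither $N$ nor $M$. It always holds when $\bar f\gamma^2\ge\Lambda$.

**Theorem 1 (Minimax excess cost).** *There are absolute constants $c,C,N_0$ with the following property. Let $N\ge N_0$ and $\mathsf L=(\log N)^C(2\lambda)^{(K+3)/2}$. For every wide architecture and every $M\ge1$,*

$$c\left[\frac{\Lambda}{\sqrt M}+\min\Big\{\zeta,\frac{\Lambda}{\mathsf L}\sqrt{\frac NM}\Big\}\right]\le\frac{\mathcal E^\star(M)}{N}\le C\,2^K\left[\frac{\Lambda}{\sqrt M}+\min\Big\{\zeta,\Lambda\sqrt{\frac NM}\Big\}\right].$$

*For an arbitrary architecture, the same bounds hold with $\Lambda/\mathsf L$ replaced by $\zeta/(\log N)^C$. The second term of the lower bound is attained for all $M$ by a single network of bounded degree.*

*Proof:* See Appendix D.

The second term does not decrease at all until $M$ is nearly linear in $N$. Comparing Theorem 1 with Proposition 1(c) gives a statistical justification for the use of the DC model in [4].

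**Corollary 1 (Optimality of DC training).** *Let $N\ge N_0$ and $\bar f\gamma^2\le\Lambda$. Suppose that $M\le N/(\log N)^{2C}$, or that the architecture is wide and $M\le N\rho^2/\mathsf L^2$. Then the learner of Proposition 1(c), which ignores the AC equations, attains $\mathcal E^\star(M)$ up to a factor that depends only on $K$.*

## IV. Case Study

We examine three settings analytically.

### A. Exact convex relaxations

If a convex relaxation is exact at every $(\mathbf u,\mathbf d)$, the loss is convex and Proposition 1(b) applies. Exactness at the optimal rule is not enough.

Call a relaxation *balanced* if it replaces the set of feasible vectors $\mathbf P(\boldsymbol\theta)$ by a closed superset on which (1) holds. Any relaxation that keeps lossless flow conservation and the line capacities is balanced.

**Corollary 2 (Hardness without a relaxation gap).** *For $N\ge N_0$ and every architecture, there are an admissible network and a family of distributions with the following properties.*

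1. *Under each distribution, every balanced relaxation has the same optimal expected cost as the AC problem. It is also almost surely exact at $(\mathbf h^\star(\mathbf x),\mathbf d)$ for an optimal rule $\mathbf h^\star$.*
2. *For $M\le N/\log^CN$, every learner has $\mathbb E\,\Delta L\ge c\zeta N$ under some distribution in the family.*

*Proof:* See Appendix D.

### B. Large line capacities

Proposition 1(a) does not depend on the line capacities. No guarantee with this property can improve on it by more than a depth-dependent factor.

**Theorem 2 (Exact order).** *Suppose that $\bar f\gamma^2\ge N\Lambda$, and take any architecture.*

*(a) For $N\ge N_0$, some admissible network of bounded degree satisfies, for all $M\ge1$,*

$$\mathcal E(M)\ge c\,N\Lambda\min\{1,\sqrt{N/M}\}.$$

*(b) For every $\eta\in(0,1)$ and $N\ge N_0(\eta)$, some admissible network with degree and treewidth at most $C_\eta$ satisfies, for all $M\ge1$,*

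$$\mathcal E(M)\ge c_\eta N^{1-\eta}\Lambda\min\{1,\sqrt{N/M}\}.$$

*Proof:* See Appendix D.

### C. Radial networks

On a tree, the line flows can be chosen independently, so the loss (2) is convex. Proposition 1(b) then gives a cost per bus of order $\Lambda/\sqrt M$ at fixed depth, whatever the capacities. By Theorem 2(b), this property does not extend from trees to all networks of bounded treewidth.

## V. Conclusions

In lossless AC networks, the factor $\sqrt N$ in the uniform convergence analysis of neural RLD is unavoidable for every learner in the worst case. For wide NNs of fixed depth, it is optimal up to logarithmic factors to use the DC model on small training sets and ERM with the AC loss on large ones.

Our networks and demand distributions are constructed to be hard, and we make no claim about particular test systems. The logarithmic gap in Theorem 1 and the minimax rate on planar networks remain open.

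## Appendix A

*Proof of Proposition 1:* Let $\mathcal G$ be the class of single outputs of $\mathcal H$. With independent uniform signs $\xi_t$, put

$$\mathfrak R_M=\frac1M\,\mathbb E\sup_{h\in\mathcal G}\sum_{t=1}^M\xi_th(\mathbf x_t).$$

For one layer, this is at most $WX/\sqrt M$. Later rows have $\ell_1$ norm at most $W\sqrt J$, so scalar contraction costs a factor of at most $2W\sqrt J$ per layer [12]. Thus $\mathfrak R_M\le2^{K-1}\Lambda/\sqrt M$.

*1) ERM:* Maurer's inequality [13] states that, for functions $\psi_t$ that are $B$-Lipschitz in the Euclidean norm,

$$\mathbb E\sup_{\mathbf h}\sum_t\xi_t\psi_t(\mathbf h(\mathbf x_t))\le\sqrt2B\,\mathbb E\sup_{\mathbf h}\sum_{t,n}\xi_{t,n}h_n(\mathbf x_t).$$

By (3), we can take $B=4\sqrt N$. Symmetrization gives $\mathbb E\,\Delta L\le8\sqrt2N^{3/2}\mathfrak R_M$. The bound $8N\Lambda$ follows from (3) and $\mathbb E|h_n(\mathbf x)|\le\Lambda$.

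*2) Convex losses:* We apply the minimax forecaster for known inputs [14], [15] to each coordinate. Given $\mathbf x_1,\dots,\mathbf x_{M+1}$, define

$$\Phi_t(\omega_1,\dots,\omega_t)=\mathbb E_\xi\sup_{h\in\mathcal G}\Big[-\sum_{k\le t}\omega_kh(\mathbf x_k)-4\sum_{k>t}\xi_kh(\mathbf x_k)\Big].$$

At step $t$, dispatch

$$u_{t,n}=\tfrac18\big[\Phi_t(\omega_{<t,n},-4)-\Phi_t(\omega_{<t,n},4)\big].$$

Then let $\boldsymbol\omega_t\in[-4,4]^N$ be the minimum-norm subgradient of $\ell(\cdot,\mathbf d_t)$ at $\mathbf u_t$.

The convex function $\omega\mapsto\omega u_{t,n}+\Phi_t(\omega_{<t,n},\omega)$ equals $\Phi_{t-1}(\omega_{<t,n})$ at $\omega=\pm4$, so it is no larger in between. Telescoping gives $\sum_t\omega_{t,n}(u_{t,n}-h^\star_n(\mathbf x_t))\le\Phi_0$. By convexity,

$$\sum_{t=1}^{M+1}\big[\ell(\mathbf u_t,\mathbf d_t)-\ell(\mathbf h^\star(\mathbf x_t),\mathbf d_t)\big]\le N\Phi_0.$$

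The learner inserts the test input at a uniformly random position $t$ among the training samples. It outputs $\mathbf u_t$, which does not depend on $\mathbf d_t$. Since the samples are i.i.d.,

$$\mathbb E\,\Delta L\le N\,\mathbb E\Phi_0/(M+1)=4N\mathfrak R_{M+1}.$$

*3) DC training:* For $|x|\le\gamma_e\le\gamma\le1$, we have $|x-\sin x|\le\gamma_e^3/6\le\gamma^2\sin\gamma_e/5$. The AC and DC losses therefore differ by at most $N\bar f\gamma^2$ everywhere. Applying step 2 to the DC loss, with the AC optimum as comparator, proves (c). ∎

## Appendix B

*Proof of Proposition 2:* We use three published facts.

- **Codes** [16]. For every $k$, there is a systematic binary code with message length $k$, length $l\le Ck$, and distance at least $cl$. It has an encoding circuit of bounded fan-in and size at most $Ck$.
- **PCPs of proximity** [10], [11] (see also [17]). Every satisfiable circuit of size $k\ge2$ has a list of at most $Ck\log^Ck$ Boolean constraints of bounded arity on its inputs and auxiliary variables. Every accepted input extends to an assignment satisfying all of them. If an assignment violates a fraction $v$ of them, its input is within relative Hamming distance $Cv$ of an accepted input.
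- **Expanders** [11], [18]. On any number of vertices, there is a bounded-degree multigraph in which every set of at most half the vertices has at least as many outgoing edges as elements.

*1) From constraints to equations:* It suffices to construct Boolean constraints of bounded arity, with each variable in boundedly many constraints. The query $(i,b)$ may change only constraints that pin a single variable to 0 or 1. In L2, the term $\|\mathbf{Ay}^b-\mathbf t^{i,b}\|_1$ is replaced by the number of violated constraints.

Indeed, a pin is already an equation. For any other constraint on $y_1,\dots,y_q$ with allowed set $\Omega$, introduce variables $z_\omega$, $\omega\in\Omega$, and impose

$$\sum_{\omega}z_\omega=1,\qquad y_j+\sum_{\omega:\,\omega_j=0}z_\omega=1\quad(j\le q).$$

These equations have a binary solution exactly when the constraint holds. Finally, join the connected components in a chain by always-true constraints on two variables, converted in the same way. These operations preserve linear size, bounded degree, and bounded treewidth.

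Below, $v$ denotes the total number of constraints violated by $\mathbf y^0$ and $\mathbf y^1$, and $e=\|\mathbf y^0_{\mathcal U}-\mathbf y^1_{\mathcal U}\|_1$.

*2) Part (a):* Let $\mathrm{Enc}$ be the code above, of length $l$, for messages indexed by $[T]\times\{0,1\}$. Consider the circuit that accepts $(\mathbf w,\mathbf w')$ exactly when

$$\mathbf w=\mathrm{Enc}(\mathbf s),\quad\mathbf w'=\mathrm{Enc}(\mathbf s'),\quad\mathbf s'\le\mathbf s,\quad s_{i,0}+s_{i,1}=1\ \text{ for all }i.$$

It has size $O(T)$, because the code is systematic. Choose $T\ge m/\log^Cm$ so that both $l$ and the number of PCP constraints are at most $m$. Repeat the constraints equally often until their number lies in $[m,2m]$, and discard unused auxiliary variables.

Let $r=\lceil m/l\rceil$, and add one variable $\varphi$. For each $k\in[l]$, add $r$ copies of each of the following:

- a storage variable constrained to equal $w_k$;
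- a flag constrained to equal $\varphi$;
- a variable $z$ pinned to $\mathrm{Enc}(\mathbf e_{i,b})_k$, with the constraint "$\varphi=0$ or $z=w'_k$".

Here $\mathbf e_{i,b}$ is a unit vector. We have $|\mathcal F|=rl\in[m,2m]$. For L1, take $s_{j,\sigma_j}=1$ for all $j$, take $\mathbf s'=\mathbf e_{i,\sigma_i}$, and set $\varphi=1$ exactly when $\sigma_i=b$.

For L2, if either assignment has $\varphi=0$, the left side is at most $v$. Otherwise, let $(\mathbf w^b,\mathbf w'^{\,b})$ be the circuit input in $\mathbf y^b$. In Hamming distance:

- this input is within $Cvl/m$ of an accepted input $(\mathrm{Enc}(\mathbf s^b),\mathrm{Enc}(\mathbf s'^{\,b}))$;
- $\mathbf w'^{\,b}$ is within $v/r\le vl/m$ of $\mathrm{Enc}(\mathbf e_{i,b})$;
- $\mathbf w^0$ is within $(v+e)l/m$ of $\mathbf w^1$.

If $v+e<cm$ for a small enough $c$, the code distance forces $\mathbf s'^{\,b}=\mathbf e_{i,b}$ and $\mathbf s^0=\mathbf s^1$. Then $s^0_{i,0}=s^0_{i,1}=1$, a contradiction. Thus $v+e\ge cm$. This proves L2, whose left side is at most $2m$.

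It remains to bound the degrees, which we do as in [18]. Replace each variable by one copy per occurrence, and impose equalities between the copies along an expander. Storage variables and flags occur once and are unchanged. Resetting all copies to their majority value repairs at least as many equalities as it breaks other constraints. Hence L1 and L2 are preserved, and the size remains $O(m)$.

*3) Part (b):* Repeat step 2, replacing the PCP by one constraint per gate and one requiring acceptance. This allows $T\ge cm$. If $v=0$, both circuit inputs are accepted, and the same argument applies. If $v\ge1$, L2 holds because $\chi=m$.

*4) Part (c):* Fix $k\ge2$ with $\log k/\log(5k)\ge1-\eta$. The Gilbert–Varshamov bound gives a systematic code $\mathrm{Enc}_0:\{0,1\}^k\to\{0,1\}^{5k}$ of distance at least $k$. Place a variable at each vertex of the complete $5k$-ary tree of height $H=\lfloor\log_{5k}m\rfloor$. The leaves form $\mathcal U$. Put $T=k^H\ge m^{1-\eta}/k$, and write $i=(i_1,\dots,i_H)\in[k]^H$.

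At each vertex of depth $h-1<H$, require the children to form a codeword whose $i_h$-th symbol equals the variable at the vertex. The digit $i_h$ is supplied by pinned variables private to this constraint. Add $T$ flags joined in a path by equalities. The first flag may equal 1 only if the root equals a variable pinned to $b$. The degree and treewidth are bounded in terms of $k$.

For L1, give the root the array $\boldsymbol\sigma$, indexed by $[k]^H$. If a vertex has array $\psi$, give its $j$-th child the array $\mathbf z\mapsto\mathrm{Enc}_0(\psi(\cdot,\mathbf z))_j$. The leaves receive single bits, which define $\mathbf c(\boldsymbol\sigma)$. For query $(i,b)$, assign to each vertex of depth $h-1$ the entry $(i_h,\dots,i_H)$ of its array.

For L2, the case $v\ge1$ is again immediate. If $v=0$ and the left side is positive, all flags equal 1, so the two assignments differ at the root. Every internal vertex where they differ has at least $k$ children where they differ. Hence $e\ge k^H=|\mathcal F|$. ∎

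## Appendix C

*Proof of Proposition 3:* The proof has four steps: constructing the network, decoding binary variables from the angles, confining the dispatch to a box, and reducing learning to testing.

Choose the unit of power so that $\bar f=2D+4$. Put

$$a=\min\{s,\gamma^2/\chi\},\qquad\nu=\frac1{300(D+1)^2},\qquad V=\nu a|\mathcal F|,\qquad f(x)=\frac{\sin x}{\sin\gamma}.$$

*1) The network:* Every line has angle limit $\gamma$, so it carries its capacity times $f(\theta_i-\theta_j)$. Capacities equal 1 unless stated otherwise.

- For each column $j$, create generator buses $G_j,\bar G_j$ and buses $B_j,B_j'$. Join each of the two generators to $B_j$ by one line, and to $B_j'$ by its own path of three lines.
- For each row $k$, create a bus $E_k$, joined to $G_j$ whenever $A_{kj}=1$.
- For $j\in\mathcal U\cup\mathcal F$, create a bus $O_j$. Join it to $G_j$ by a line of capacity $a$ if $j\in\mathcal U$, and of capacity $\nu a$ if $j\in\mathcal F$.
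- The *meters* of column $j$ are $B_j$, $B'_j$, $O_j$ if it exists, and all $E_k$ with $A_{kj}=1$. Create a bus $S_j$ joined to every meter of $j$.

There are at most 10 buses per column and one per row. Attach a path to one generator to reach exactly $N$ buses. The network is connected and bipartite, with all meters on one side, and its degree is at most $2D+4$.

Set $\alpha_n=2$ everywhere. Set $\beta_n=3$ at generators and $\beta_n=4$ at all other buses, which we call loads. The demand $\mathbf d^{i,b}$ is zero except at the following buses.

| Bus | $S_j$ | $B_j$ | $B_j'$ | $E_k$ | $O_j,\ j\in\mathcal U$ | $O_j,\ j\in\mathcal F$ |
|---|---|---|---|---|---|---|
| Demand | $-\deg S_j$ | $2$ | $1+f(\gamma/3)$ | $t^{i,b}_k+\sum_jA_{kj}$ | $1+a$ | $1+\nu a$ |

Since $\mathbf 1^\top\mathbf g=\mathbf 1^\top(\mathbf d-\mathbf u)$, we have

$$\ell(\mathbf u,\mathbf d^{i,b})=3\cdot\mathbf 1^\top\mathbf d^{i,b}-\mathbf 1^\top\mathbf u+\Pi_{i,b}(\mathbf u), \tag{5}$$

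where

$$\Pi_{i,b}(\mathbf u)=\min_{\boldsymbol\theta}\Big[\sum_{\text{loads}}(g_n)_++3\sum_n(g_n)_-\Big]\ge0.$$

Let $\bar{\mathbf u}$ equal $a$ at the buses $O_j$, $j\in\mathcal U$, and zero elsewhere. Let $\mathcal B=\{\mathbf u:\mathbf 0\le\mathbf u\le\bar{\mathbf u}\}$. Define $\mathbf u^{\boldsymbol\sigma}\in\mathcal B$ by $u^{\boldsymbol\sigma}_{O_j}=a(1-c_j(\boldsymbol\sigma))$.

*2) Decoding the angles:* The next lemma shows that no dispatch in $\mathcal B$ gains by hedging between the two answers to a query.

**Lemma 1.** *For all $i$, all $\boldsymbol\sigma$, and all $\mathbf u\in\mathcal B$,*

$$\Pi_{i,0}(\mathbf u)+\Pi_{i,1}(\mathbf u)\ge V,\qquad\Pi_{i,\sigma_i}(\mathbf u^{\boldsymbol\sigma})=0,\qquad\Pi_{i,1-\sigma_i}(\mathbf u^{\boldsymbol\sigma})=V.$$

*Proof:* Fix $\mathbf u\in\mathcal B$, a query $(i,b)$, and feasible angles. For column $j$, let $\epsilon=\epsilon_j$ be the sum of $|g_n|$ over $S_j$, $B_j$, $B_j'$, and the four interior buses of its two paths.

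The lines leaving $S_j$ carry flows $1-\delta$, where the shortfalls $\delta$ are nonnegative and sum to $|g_{S_j}|\le\epsilon$. Since $\cos x\ge1/2$ on $[-\gamma,\gamma]$, the angles of any two meters of $j$ differ by at most $2\epsilon\sin\gamma$. Changing the argument of $f$ by this amount changes its value by at most $2\epsilon$.

Let $x=\theta_{G_j}-\theta_{B_j}$ and $\bar x=\theta_{\bar G_j}-\theta_{B_j}$. Put $r=f(x/3)$, $\bar r=f(\bar x/3)$, and $r_0=f(\gamma/3)$. Then $|r|,|\bar r|\le r_0$ and $1/3\le r_0\le2/5$.

The three flows along the path from $G_j$ to $B'_j$ differ by at most $\epsilon$. As $f$ is increasing on $[-\gamma,\gamma]$, the last of them is within $\epsilon$ of $f((\theta_{G_j}-\theta_{B_j'})/3)$, and hence within $2\epsilon$ of $r$. The same holds for $\bar G_j$ and $\bar r$. Power balance at $B_j$ and $B_j'$ therefore gives

$$|f(x)+f(\bar x)-1|\le\epsilon,\qquad|r+\bar r-r_0|\le5\epsilon. \tag{6}$$

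Under DC power flow, these two balances would express the same linear relation. Under AC power flow, the triple-angle formula gives $f(x)=3r-4r^3\sin^2\gamma$, and likewise for $\bar x$ and $\gamma$. With (6), this yields

$$|r^3+\bar r^3-r_0^3|\le4\epsilon/\sin^2\gamma\le6\epsilon/\gamma^2.$$

Moreover, $|\bar r^3-(r_0-r)^3|\le10\epsilon$ and $r^3+(r_0-r)^3-r_0^3=-3r_0r(r_0-r)$. Hence

$$|r|\,|r_0-r|\le16\epsilon/\gamma^2.$$

One of the two factors is at least $1/6$, so some $y_j\in\{0,1\}$ satisfies $|r-r_0y_j|\le96\epsilon/\gamma^2$. The map $r\mapsto3r-4r^3\sin^2\gamma$ is 3-Lipschitz on $[-r_0,r_0]$. Thus every meter $n$ adjacent to $G_j$ satisfies

$$|f(\theta_{G_j}-\theta_n)-y_j|\le290\,\epsilon_j/\gamma^2.$$

Using $a\le\gamma^2$, power balance at the remaining meters gives

$$\begin{aligned}
|(\mathbf{Ay}-\mathbf t^{i,b})_k|&\le|g_{E_k}|+300\gamma^{-2}\textstyle\sum_jA_{kj}\epsilon_j,\\
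|u_{O_j}-a(1-y_j)|&\le|g_{O_j}|+300\epsilon_j&&(j\in\mathcal U),\\
g_{O_j}&\ge\nu a(1-y_j)-300\nu\epsilon_j&&(j\in\mathcal F).
\end{aligned}$$

Let $Z$ be the sum of $|g_n|$ over all loads except the buses $O_j$, $j\in\mathcal F$. At optimal angles, summation gives

$$\gamma^2\|\mathbf{Ay}-\mathbf t^{i,b}\|_1+\sum_{j\in\mathcal U}|u_{O_j}-a(1-y_j)|\le300(D+1)Z, \tag{7}$$

$$\Pi_{i,b}(\mathbf u)\ge\nu a\big(|\mathcal F|-\|\mathbf y_{\mathcal F}\|_1\big)+(1-300\nu)Z. \tag{8}$$

Do this for $b=0,1$ with the same $\mathbf u$, obtaining $\mathbf y^b$ and $Z^b$. By L2, the bound $a\chi\le\gamma^2$, the triangle inequality, and (7),

$$a\big(\|\mathbf y^0_{\mathcal F}\|_1+\|\mathbf y^1_{\mathcal F}\|_1-|\mathcal F|\big)\le300D(D+1)(Z^0+Z^1).$$

Adding the two instances of (8) now gives

$$\Pi_{i,0}(\mathbf u)+\Pi_{i,1}(\mathbf u)\ge V+\big[1-300\nu(1+D+D^2)\big](Z^0+Z^1)\ge V.$$

For $\mathbf u^{\boldsymbol\sigma}$, take $\mathbf y$ from L1. Give the meters angle 0, and give $S_j$, $G_j$, and $\bar G_j$ the angles $\gamma$, $\gamma y_j$, and $\gamma(1-y_j)$. Interpolate linearly along the three-line paths, and keep the angle constant along the padding path.

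Generators then have $g_n\ge0$. All loads are balanced, except that $g_{O_j}=\nu a(1-y_j)$ for $j\in\mathcal F$. So $\Pi_{i,\sigma_i}(\mathbf u^{\boldsymbol\sigma})=0$ and $\Pi_{i,1-\sigma_i}(\mathbf u^{\boldsymbol\sigma})\le V$. The first claim forces equality. ∎

*3) Confining the dispatch:* A learner may dispatch at any bus, so we add two demands that make leaving $\mathcal B$ unprofitable. Let $\mathcal V_1,\mathcal V_2$ be the sides of the bipartition, with the meters in $\mathcal V_1$. For $k=1,2$, set $d^{(k)}_n=-\kappa_n$ on $\mathcal V_k$ and $d_n^{(k)}=\kappa_n+\bar u_n$ elsewhere. By (1),

$$\begin{aligned}
\ell(\mathbf u,\mathbf d^{(k)})-2\cdot\mathbf 1^\top\mathbf d^{(k)}&=\min_{\boldsymbol\theta}\sum_n\big[2(g_n)_-+(\beta_n-2)(g_n)_+\big]\\
&\ge\sum_{n\in\mathcal V_k}2(u_n)_++\sum_{n\notin\mathcal V_k}(\beta_n-2)(\bar u_n-u_n)_+=:\psi_k(\mathbf u).
\end{aligned}$$

Equality holds on $\mathcal B$, by taking angle $\gamma$ on $\mathcal V_k$ and 0 elsewhere. On $\mathcal B$, we also have $\psi_1=2\cdot\mathbf 1^\top\mathbf u$ and $\psi_2=2\cdot\mathbf 1^\top(\bar{\mathbf u}-\mathbf u)$. For any $\mathbf u$, with coordinatewise projection $\mathbf u'$ onto $\mathcal B$,

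$$\psi_1(\mathbf u)\ge\psi_1(\mathbf u'),\qquad(\psi_1+\psi_2)(\mathbf u)\ge(\psi_1+\psi_2)(\mathbf u')+\|\mathbf u-\mathbf u'\|_1. \tag{9}$$

For $\varepsilon\in(0,1]$, let the distribution $\mathcal D_{\boldsymbol\sigma}$ give probability $5/11$ to $\mathbf d^{(1)}$ and $4/11$ to $\mathbf d^{(2)}$. It gives $\mathbf d^{i,b}$ probability $(1+\varepsilon)/(11T)$ if $b=\sigma_i$, and $(1-\varepsilon)/(11T)$ otherwise. Let $L_{\boldsymbol\sigma}(\mathbf u)$ be the resulting expected loss.

By (9), replacing $\mathbf u$ by $\mathbf u'$ saves at least $\frac4{11}\|\mathbf u-\mathbf u'\|_1$ on the two new demands. By (3), it loses at most that amount on the queries. On $\mathcal B$, the coefficient of $\mathbf 1^\top\mathbf u$ contributed by $\psi_1$, $\psi_2$, and (5) is $(10-8-2)/11=0$. Lemma 1 therefore gives, for every $\mathbf u\in\mathbb R^N$,

$$L_{\boldsymbol\sigma}(\mathbf u)-L_{\boldsymbol\sigma}(\mathbf u^{\boldsymbol\sigma})\ge\frac{2\varepsilon}{11T}\sum_{i=1}^T\Pi_{i,\sigma_i}(\mathbf u'). \tag{10}$$

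*4) Reduction to testing:* We use Assouad's method [19]. Draw $R$ independent uniform tables $\boldsymbol\sigma^1,\dots,\boldsymbol\sigma^R$. Let $\mathbf x$ be uniform on the interpolated inputs $\mathbf x^1,\dots,\mathbf x^R$. Given $\mathbf x=\mathbf x^k$, let $\mathbf d\sim\mathcal D_{\boldsymbol\sigma^k}$. Since $a\le s$, some member of $\mathcal H$ maps every $\mathbf x^k$ to $\mathbf u^{\boldsymbol\sigma^k}$. By (10), it is optimal among all rules.

Take $\varepsilon=\frac12\min\{1,\sqrt{RT/M}\}$. Fix all table entries except $\sigma^k_i$, and let $\mathbb P_b$ be the law of the training set when $\sigma_i^k=b$. Then

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le\frac{2\varepsilon M}{11RT}\ln\frac{1+\varepsilon}{1-\varepsilon}\le\frac{8\varepsilon^2M}{11RT}\le\frac12.$$

By Pinsker's inequality, the total variation distance is at most $1/2$. Let $\mathbf u'$ be the projection of $\widehat{\mathbf h}(\mathbf x^k)$ onto $\mathcal B$. Lemma 1 gives

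$$\mathbb E_0\Pi_{i,0}(\mathbf u')+\mathbb E_1\Pi_{i,1}(\mathbf u')\ge V\int\min\{d\mathbb P_0,d\mathbb P_1\}\ge V/2.$$

Averaging (10) over inputs and tables yields $\mathbb E\,\Delta L\ge\varepsilon V/22$ for every learner. Restoring the unit of power gives (4). ∎

## Appendix D

*1) Interpolation:* We first establish the interpolation property required by Proposition 3.

**Lemma 2.** *Every architecture interpolates one input at amplitude $\Lambda$. Now let $R=2^{q-1}$ with an integer $q\ge2$. Suppose that $K=1$ and $p\ge R$, or that $K\ge2$, $p\ge q$, and $J\ge Rq$. Then $\mathcal H$ interpolates $R$ inputs at amplitude $\Lambda R^{-1/2}(2q)^{-(K+3)/2}$.*

*Proof:* For the single input $X\mathbf e_1$, use rows $W\mathbf e_1$ in the first layer and $WJ^{-1/2}\mathbf 1$ afterwards, and scale the output rows. For $K=1$ and $R$ inputs, use $X\mathbf e_1,\dots,X\mathbf e_R$.

For $K\ge2$, use the inputs $Xq^{-1/2}(1,\mathbf z)$ with $\mathbf z\in\{0,1\}^{q-1}$, padded with zeros. Say that a layer has *gain* $\mu$ if every function $\mu\,\mathbf v^\top(1,\mathbf z)$ is a linear combination of its outputs with weight norm $\|\mathbf v\|_2$. The input layer has gain $X/\sqrt q$.

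After a layer of gain $\mu$, the next layer can hold $\lfloor J/q\rfloor$ copies of each nonnegative coordinate of $W\mu(1,\mathbf z)$. This multiplies the gain by at least $W\sqrt{J/(2q)}$. Build the first $K-2$ hidden layers in this way, and let $\mu$ be the resulting gain.

In the last hidden layer, place $k=\lfloor J/(Rq)\rfloor\ge J/(2Rq)$ copies of each neuron

$$\frac{W\mu}{q}\,\phi\Big(\sum_{t\in I}z_t-r\Big),\qquad I\subseteq[q-1],\quad r=-1,\dots,q-2.$$

Their rows have norm at most $W$. On the integers $0\le y\le q-1$, we have $(-1)^y=\sum_rc_r\phi(y-r)$, with coefficients $1,-3,4,-4,4,\dots$.

Expand a target function with values in $[-s,s]$ in parities. By Parseval's identity, its coefficient vector has norm at most $s$. It is therefore realized by an output row of norm at most $4sq^{3/2}/(W\mu\sqrt k)$. At the stated amplitude, this is at most $W$. The hidden layers do not depend on the target, so they serve all $N$ outputs. ∎

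*2) Proof of Theorem 1:* The upper bound follows by taking the better of parts (a) and (c) of Proposition 1.

For the second term of the lower bound, apply Proposition 3 to Proposition 2(a) with $m=\lfloor cN\rfloor$. Whenever $R$ inputs can be interpolated at amplitude $\zeta$, this gives

$$\mathcal E(M)\ge cN\zeta\min\Big\{1,\frac{\sqrt{RN/M}}{(\log N)^{C}}\Big\}.$$

The choice $R=1$ proves the claim for arbitrary architectures. It also proves the claim for wide architectures when $\rho\le\tau:=(2\lambda)^{(K+3)/2}$. If $\rho>\tau$, let $R$ be the largest power of two not exceeding $\rho^2/\tau^2$. Lemma 2 gives amplitude at least $\zeta$, and $\zeta\sqrt R\ge\Lambda/(\sqrt2\tau)$.

For the first term, take any admissible network with $\alpha_n=2$ and $\beta_n=4$. Let $\mathbf x=X\mathbf e_1$. For an unknown sign $\sigma$, let $\mathbf d=\pm\sigma\Lambda\mathbf 1$ with probabilities $(1\pm\varepsilon)/2$. By (1),

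$$\ell(\mathbf u,\pm\Lambda\mathbf 1)\mp2N\Lambda\ge\Pi_\pm(\mathbf u):=2\,|\mathbf 1^\top\mathbf u\mp N\Lambda|,$$

with equality when $\mathbf u$ is a multiple of $\mathbf 1$. Since $\Pi_++\Pi_-\ge4N\Lambda$, the excess over the dispatch $\sigma\Lambda\mathbf 1$ is at least $\varepsilon\Pi_\sigma(\mathbf u)$.

With $\varepsilon=1/(3\sqrt M)$, the two training laws have divergence at most $4M\varepsilon^2<1/2$. The testing argument of Appendix C gives $\mathcal E(M)\ge N\Lambda/(3\sqrt M)$. The larger of the two lower bounds is at least half their sum. ∎

*3) Proof of Corollary 2:* Use the network obtained from Proposition 2(a) with $R=1$ and $s=\Lambda$, but take $\varepsilon=1$. The laws $\mathbb P_0$ and $\mathbb P_1$ can be coupled to agree unless index $i$ is queried. Their total variation distance is therefore at most $2M/(11T)\le1/2$ for $M\le T$. Hence $\mathbb E\,\Delta L\ge V/22\ge c\zeta N$.

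Identity (5) and step 3 of Appendix C, apart from the use of Lemma 1, need only (1), (3), and the feasibility of the stated AC flows. They remain valid for every balanced relaxation. With $\varepsilon=1$, the dispatch $\mathbf u^{\boldsymbol\sigma}$ has $\Pi_{i,b}=0$ on every query in the support, and it attains $\psi_k$ on $\mathbf d^{(k)}$. It is thus optimal for the relaxed problem, and its relaxed and AC costs agree on every demand in the support. ∎

*4) Proof of Theorem 2:* Apply Proposition 3 with $R=1$, $s=\Lambda$, and $m$ a small constant multiple of $N$. For (a), use Proposition 2(b). For (b), use Proposition 2(c) with $2\eta/3$ in place of $\eta$. In both cases $\chi=m\le N$, so the first minimum in (4) equals $\Lambda$, and the stated bounds follow.

The network replaces each column of the incidence graph by at most 10 buses and adds one pendant path. This increases the treewidth by at most a constant factor. ∎
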